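# Dirac Surface Networks: A Sharp Trade-off Between Stability and Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Surface Networks propagate features on a triangle mesh with a quaternionic Dirac operator and its adjoint. On a well-shaped mesh with $N$ vertices this operator has norm of order $\sqrt N$, against $N$ for the Laplacian, and this norm governs the stability of the network. Stability to discretization has been analysed only for the Laplacian, using convergence in operator norm.

We determine what such convergence costs for the Dirac operator. Take a quasi-uniform, shape-regular mesh inscribed in a smooth closed surface. Consider all operators with at most two quaternions per vertex or face, stencil radius $r\le c\sqrt N$, norm at most $L\ge C\sqrt N$, and deviation from quaternion-linearity at most $\sigma$. The smallest resolvent error of such an operator, paired with its adjoint, is of exact order
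$$N^{-1/2}+\big(rL/\sqrt N+\sigma\big)^{-1}.$$
In particular, a quaternion-linear operator with a bounded stencil reaches error $O(N^{-1/2})$ only if its norm is as large as the Laplacian's. If it is consistent and keeps norm $O(\sqrt N)$, a positive fraction of its limiting spectrum is spurious, and we find the optimal order of that fraction. The lower bounds come from a local parity argument and are attained by explicit operators.

## 1 Introduction

A neural network on a triangle mesh is built around one sparse matrix, its *generator*, which moves information between neighbouring elements. A small norm makes the layers insensitive to perturbations. Closeness to an operator on the underlying surface makes the features describe the surface rather than its triangulation.

Kostrikov, Jiang, Panozzo, Zorin and Bruna [1] proposed the quaternionic Dirac operator $D$ of [2] as a generator. Their Lipschitz bound for Dirac layers [1, Theorem 4.1(b)] is governed by $\|D\|$, which grows like the square root of the norm of the Laplacian. Their discretization bound [1, Theorem 4.2] concerns only the Laplacian. It measures smoothness through the spectrum of the generator, and relies on convergence of the generator in spectrum and in operator norm. They leave the Dirac case open and suggest learning the operator from data.

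These convergence properties fail for the pair $(D,D^*)$ for a simple reason. A closed mesh has about twice as many faces as vertices, so $D^*$ has a large kernel. One might hope to repair this by moving all features to the vertices, widening the stencil, or learning the matrix entries. This paper determines how much any such repair can achieve. On a smooth closed surface we prove the following.

- **A lower bound for local linear generators.** The resolvent error is bounded below in terms of the range, the norm, and the deviation from quaternion-linearity. No mesh regularity, self-adjointness or translation invariance is assumed (Theorem 4.1(a)).
- **A count of spurious eigenvalues.** For consistent quaternion-linear generators whose range tends to zero, with range times norm of order $v$, the Weyl constant is exceeded by a fraction of order at least $v^{-2}$ (Theorem 4.1(b)).
- **Matching constructions.** On quasi-uniform, shape-regular meshes, and for norm budgets of order at least $\sqrt N$, both bounds are attained up to constants (Theorem 4.2). This gives a sharp trade-off between the Lipschitz constant and the discretization error of a Dirac layer (Corollary 4.3).

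Our errors are worst-case over features of bounded spectral Sobolev norm. We do not claim that a fixed network diverges on a fixed smooth input. The results concern a generator together with its adjoint, both of which occur in a Dirac layer, and not $D^*D$ alone.

## 2 Related Work

The extrinsic Dirac operator entered geometry processing through [2] and was used for shape analysis in [3]. Hoffmann and Ye [4] give a self-adjoint discretization from faces to faces. It is local and quaternion-linear, so our lower bound applies to it. Convergence of the cotangent Laplacian is studied in [5, 6], and [7] shows that several desirable properties of discrete Laplacians are incompatible.

In physics, spurious modes of discrete Dirac operators are known as fermion doubling [8]. On a periodic planar lattice, a local Hamiltonian with a single Dirac cone must break both chiral and symplectic symmetry; see the review [9] and the general translation-invariant theorem [10]. Quaternion-linearity is symplectic symmetry, and a quaternionic operator paired with its adjoint belongs to the class CII of [11]. The existence of an obstruction is therefore expected. Zenkin [12] removes translation invariance from the chiral no-go theorem, and Furuta and Matsuo [13] prove a theorem of this type for mesoscopic operators on closed manifolds.

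Cornean, Garde and Jensen [14] show that standard difference schemes on square lattices fail to converge in the norm resolvent sense. They also show that a correction of Wilson type [15] restores the rate $O(h)$. To our knowledge, earlier work does not determine the optimal error as a function of norm, stencil and symmetry breaking, or the number of spurious eigenvalues on irregular meshes.

Our proof uses the sign of a Pfaffian in the manner of Loring [16] and the skew localizer of Doll and Schulz-Baldes [17]. Forcing many small eigenvalues by topological configurations is an idea of Vafa and Witten [18]. Our constructions start from Wilson's term.

## 3 Dirac Generators

Let $S\subset\mathbb R^3=\operatorname{Im}\mathbb H$ be a smooth, closed, connected, oriented surface with unit normal $\nu$. We regard $L^2=L^2(S;\mathbb H)$ as a real Hilbert space and count dimensions over $\mathbb R$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $S$ and, for regular meshes, on the constant $c_*$ below.

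### 3.1 Generators

In an orthonormal tangent frame $e_1,e_2$, the Dirac operator is
$$\mathcal D\psi=\nu e_1\,\partial_1\psi+\nu e_2\,\partial_2\psi .$$
It is self-adjoint and commutes with right multiplication $R_q\psi=\psi q$ by constant quaternions.

Take two finite partitions of $S$ into cells of positive area. Let $X,Y\subset L^2$ be the corresponding spaces of cellwise constant functions. A *generator* is any real-linear map $T:X\to Y$. Several quaternions per element are modelled by splitting its cell.

We say that $T$ has *range* $\delta$ if all cells have geodesic diameter at most $\delta$, and the block of $T$ joining two cells vanishes whenever their union has diameter greater than $\delta$. The *defect* of $T$ is
$$\operatorname{def}(T)=\max_{q\in\{\mathbf i,\mathbf j,\mathbf k\}}\|TR_q-R_qT\| .$$
We call $T$ *quaternionic* if its defect is zero, that is, if it is a matrix of quaternions.

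### 3.2 Discretization error

Since a Dirac layer uses both $T$ and $T^*$, put
$$\operatorname{sk}(T)=\begin{pmatrix}0&-T^*\\ T&0\end{pmatrix},\qquad \mathbf T=\operatorname{sk}(T),\qquad \mathbf D=\operatorname{sk}(\mathcal D).$$
Let $\Pi$ be the orthogonal projection of $L^2\oplus L^2$ onto $X\oplus Y$. The *resolvent error* is
$$\varepsilon(T)=\|G_T-G\|,\qquad G_T=(I+\mathbf T)^{-1}\Pi,\qquad G=(I+\mathbf D)^{-1}.$$
A sequence of generators is *consistent* if $G_T\to G$ strongly. Let $\mathcal N_T(E)$ and $\mathcal N(E)$ count the eigenvalues less than $E^2$ of $T^*T\oplus TT^*$ and of $\mathcal D^2\oplus\mathcal D^2$, respectively.

The resolvent error has a direct meaning for networks. With $\rho=\mathrm{ReLU}$, consider the layer
$$\Phi_T(w)=\big(\rho(\mathbf Tw),\rho(-\mathbf Tw)\big),$$
and define $\Phi_S$ in the same way from $\mathbf D$. Set
$$\operatorname{dis}(T)=\sup_{\|w\|^2+\|\mathbf Tw\|^2\le1}\ \inf_{\psi\in H^1\oplus H^1}\Big(\|w-\psi\|+\|\Phi_T(w)-\Phi_S(\psi)\|\Big).$$
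This is small when every feature that the generator regards as smooth is close to a feature on $S$ with nearly the same output. Appendix D shows that on regular meshes $\operatorname{dis}(T)$ and $\varepsilon(T)$ agree up to a factor $2$ and an additive $O(N^{-1/2})$.

### 3.3 Regular meshes

A mesh $\mathcal M=(V,\mathcal E,F)$ with $N$ vertices is *regular* of size $h\le c$ if:

- its vertices lie on $S$;
- its edge lengths lie in $[c_*h,h]$ and its angles are at least $c_*$;
- the nearest-point projection $\mathcal M\to S$ is an orientation-preserving homeomorphism.

Then $h\asymp N^{-1/2}$. Write $a_f$ for face areas and $a_j=\frac13\sum_{f\ni j}a_f$ for vertex masses. As cells we use the projections of the faces, or of the barycentric dual cells. Rescaling values by the square root of the area ratio identifies mesh signals isometrically with cellwise constant functions.

A *mesh generator with stencil $r$* uses these partitions, with each cell split into at most two parts. It couples only elements containing vertices at most $r$ edges apart, so its range is at most $Crh$. The operator of [1] is the example
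$$(Du)_f=-\frac1{2a_f}\sum_{j\in f}e_{f,j}\,u_j,$$
where $e_{f,j}$ is the oriented edge of $f$ opposite to $j$.

## 4 Limits of Stability for Dirac Generators

Write $s_k$ for the $k$-th largest singular value. The first theorem holds for arbitrary partitions.

**Theorem 4.1.** *Let $v\ge1$ and $\sigma\ge0$.*

*(a) Let $T$ have range $\delta$, with $1+\delta\|T\|\le v$ and $\operatorname{def}(T)\le\sigma$. Then for every integer $1\le k\le c\delta^{-2}$,*
$$s_k(G_T-G)\ \ge\ \frac{c}{v\sqrt k+\sigma}.$$

*(b) Let $T_m$ be a consistent sequence of such generators, with ranges tending to zero. Then for every $E\ge C(v+\sigma)$,*
$$\liminf_{m\to\infty}\mathcal N_{T_m}(E)\ \ge\ \mathcal N(E)+c\,\frac{E^2}{v^2}.$$

Weyl's law gives $\mathcal N(E)\asymp E^2$ for $E\ge1$, and $s_k(G)\asymp k^{-1/2}$. For a quaternionic generator, the error at each rank in the stated range is thus at least a fraction $c/v$ of the operator being approximated. Discarding a few bad modes does not help. On regular meshes, a bounded stencil and norm $O(\sqrt N)$ give $v=O(1)$.

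The second theorem shows that the dependence on each parameter is optimal.

**Theorem 4.2.**

*(a) On a regular mesh, let $1\le r\le c/h$ be an integer, $L\ge C/h$ and $\sigma\ge0$. Over all mesh generators with stencil $r$, $\|T\|\le L$ and $\operatorname{def}(T)\le\sigma$,*
$$\inf_T\varepsilon(T)\ \asymp\ h+\frac1{rhL+\sigma}.$$

*(b) Let $v\ge C$. Every sequence of regular meshes with $h\to0$ carries consistent quaternionic generators with stencil $1$ and $1+\delta\|T\|\le v$ such that*
$$\limsup_{h\to0}\mathcal N_T(E)\le\mathcal N(E)+C\,\frac{E^2}{v^2}$$
*whenever $E\ge v$ and $E^2$ is not an eigenvalue of $\mathcal D^2$.*

Local quaternionic generators can therefore converge in operator norm, provided $r\|T\|/\sqrt N\to\infty$. For networks we obtain the following.

**Corollary 4.3.** *On a regular mesh, let $1\le r\le c\sqrt N$ and $CN^{-1/2}\le e\le c$. If a quaternionic mesh generator with stencil $r$ has $\operatorname{dis}(T)\le e$, then*
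$$\operatorname{Lip}(\Phi_T)\ \ge\ c\,\frac{\sqrt N}{r\,e}.$$
*If also $re\le1$, this bound is attained up to a constant factor.*

With a bounded stencil and $e\asymp N^{-1/2}$, the Lipschitz constant is at least of order $N$. The advantage of the Dirac layer over the Laplace layer in [1, Theorem 4.1] is then lost.

The proof of Theorem 4.1 compares two signs. We add to the operator a mass term, given by right multiplication by a field of unit imaginary quaternions. Inside a small ball this field wraps once around the unit sphere. On $S$, the wrapping reverses the sign of a Pfaffian. On a mesh it cannot, because the values in different cells can be unwrapped independently. The two resolvents must therefore differ inside every ball.

## 5 Optimal Generators

Fix a regular mesh, and let $X_0$ be the space with one quaternion per vertex. Let $\Delta\ge0$ be the cotangent Laplacian. Average $D$ back to the vertices:
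$$(\bar Du)_j=\frac1{3a_j}\sum_{f\ni j}a_f(Du)_f=\frac1{6a_j}\sum_{l\sim j}\big(p^+_{jl}-p^-_{jl}\big)u_l .\tag{1}$$
Here $p^\pm_{jl}\in\operatorname{Im}\mathbb H$ are the opposite vertices to the left and right of the edge $j\to l$. Reversing the edge conjugates $p^+_{jl}-p^-_{jl}$, so $\bar D$ is self-adjoint. Fix $\mu\in(0,1)$ such that $P=\mathcal D-\mu$ is invertible.

The first construction gives up quaternion-linearity. For $0<\eta\le h$, it is the Wilson-type operator
$$T_\eta=\bar D+\eta(I+\Delta)R_{\mathbf i}.\tag{2}$$
Its defect is $O(\eta/h^2)$ and its error is $O(h^2/\eta)$.

The second construction is quaternionic. On $X_0^2$, let $\Omega(u_1,u_2)=(-u_2,u_1)$ and
$$B=\bar D-\mu+h(I+\Delta)\Omega .$$
This approximates two copies of $P$. We keep the first and amplify the second, which moves its eigenvalues away from zero.

Split each dual cell into halves of equal area, and let $\omega=\pm1$ on the two halves. The map $\iota(u_1,u_2)=u_1+\omega u_2$ is an isometry from $X_0^2$ onto the resulting space $X$. For $t\ge1$ and a real polynomial $g$ of degree less than $r$, define
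$$T_{t,g}=\mu+\iota\begin{pmatrix}I&0\\0&t\,g(\Delta)\end{pmatrix}B\,\iota^{-1}.\tag{3}$$
This has stencil $r$. We take $g(x)\asymp(1+rh\sqrt x)^{-1}$, so that the amplification decreases at high frequencies. The error is then $O(h+1/t)$ and the norm is $O(1/h+t/(rh))$.

## 6 Conclusions

A quaternionic generator with a bounded stencil cannot keep the norm $O(\sqrt N)$ of the Dirac operator and also converge, with its adjoint, in operator norm. Convergence requires a larger norm, a wider stencil or a broken symmetry, and Theorem 4.2 gives the exchange rate between the three.

This bears on the proposal in [1] to learn the generator. At bounded stencil and norm $O(\sqrt N)$, every quaternionic matrix has error bounded away from zero. General real $4\times4$ blocks can reach error $O(N^{-1/2})$, as (2) does with $\eta=h$. We have not tested whether this affects trained networks. The optimal constant in Theorem 4.1(b) remains open.

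## Appendix A. The Dirac Operator and Its Resolvent

Since $\nu e_a=\nu\times e_a$, we can write $\mathcal D=\mathbf iZ_1+\mathbf jZ_2+\mathbf kZ_3$, where the $Z_a$ are the components of $\nu\times\nabla$. These are divergence-free vector fields, so $\mathcal D$ is symmetric. Its symbol $\psi\mapsto\nu\xi\psi$ is invertible for tangent $\xi\ne0$. Hence $\mathcal D$ is self-adjoint on $H^1$, has compact resolvent, and obeys Weyl's law $\mathcal N(E)\sim\frac2\pi|S|E^2$.

Choose a principal frame, with $\partial_a\nu=\kappa_ae_a$, and let $H=(\kappa_1+\kappa_2)/2$. From $e_a\nu=-\nu e_a$ we get $\mathcal D(\nu\psi)=-2H\nu\psi-\nu\mathcal D\psi$. Thus
$$\mathcal D_0:=\mathcal D+H\quad\text{anticommutes with left multiplication by }\nu.\tag{4}$$

We will need to change the shift in a resolvent. Let $U_0,U_1$ be bounded operators commuting with $\Pi$, and put $U=U_1-U_0$. Suppose that $Q_a=(\mathbf D+U_a)^{-1}$ and $Q_a'=(\mathbf T+U_a)^{-1}\Pi$ exist for $a=0,1$. The resolvent identities read $(I-Q_1'U)Q_0'=Q_1'$ and $Q_0(I-UQ_1)=Q_1$. They give
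$$Q_1'-Q_1=(I-Q_1'U)(Q_0'-Q_0)(I-UQ_1).\tag{5}$$
If $X=Y$ and $T-\mu$ is invertible, take $U_0=\operatorname{sk}(-\mu)$ and $U_1=I$. With $\Pi_X$ the projection onto $X$, we obtain
$$\varepsilon(T)\le9\,\|(T-\mu)^{-1}\Pi_X-P^{-1}\|.\tag{6}$$

## Appendix B. Theorem 4.1

### B.1 Proof of (a)

Let $\mathbb S^2$ be the unit sphere of $\operatorname{Im}\mathbb H$. For fields $n,n':S\to\mathbb S^2$, the operator
$$J[n,n']=\operatorname{diag}(R_n,-R_{n'})$$
is orthogonal and skew. Put $J_0=J[\mathbf i,\mathbf i]$.

For skew-adjoint $M$ and such a $J$ preserving its domain,
$$\|(M+\kappa J)u\|^2=\|Mu\|^2+\kappa^2\|u\|^2-\kappa\langle(MJ+JM)u,u\rangle .\tag{7}$$
Consequently, for $\kappa>0$,
$$\|MJ+JM\|\le\tfrac34\kappa\quad\Longrightarrow\quad\|(M+\kappa J)^{-1}\|\le2/\kappa.\tag{8}$$
For $M=\operatorname{sk}(T)$ and $J=J[n,n']$, the norm on the left equals $\|TR_n-R_{n'}T\|$.

There are constants $\ell_0\le1\le C_0$ with the following property. For every geodesic ball of radius $\ell\le\ell_0$, there is a smooth map $n:S\to\mathbb S^2$ of degree one that equals $\mathbf i$ outside the concentric ball of radius $\ell/2$ and has $\operatorname{Lip}(n)\le C_0/\ell$. One obtains it by rescaling a fixed map in normal coordinates. Set
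$$\kappa=4\Big(\frac{C_0v}{\ell}+\sigma\Big),\qquad A=(\mathbf D+\kappa J_0)^{-1},\qquad A'=(\mathbf T+\kappa J_0)^{-1}\Pi .$$
By (8), both operators exist and have norm at most $2/\kappa$. The proof rests on a local statement.

**Lemma B.1.** *Let $20C_0\delta<\ell\le\ell_0$, and let $\chi$ be multiplication by the indicator of a ball of radius $\ell$. Then*
$$\|\chi(A'-A)\chi\|>\frac1{20\kappa}.$$

Take $\ell=c_1/\sqrt k$, with $c_1\le\ell_0$ so small that $S$ contains $160k$ disjoint balls of radius $\ell$. The hypothesis $k\le c\delta^{-2}$ ensures $20C_0\delta<\ell$.

The lemma gives unit vectors $\xi_j,\zeta_j$ supported in the $j$-th ball, with $\langle(A'-A)\xi_j,\zeta_j\rangle\ge1/(20\kappa)$. Both families are orthonormal. By Ky Fan's inequality and $\|A'-A\|\le4/\kappa$,
$$\frac{8k}{\kappa}\le\sum_{j\le160k}s_j(A'-A)\le\frac{4k}\kappa+160k\,s_k(A'-A).$$
Hence $s_k(A'-A)\ge1/(40\kappa)$.

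Now use (5) with $U_0=I$ and $U_1=\kappa J_0$. Since $\|U\|\le2\kappa$, both outer factors have norm at most $5$. Therefore
$$s_k(G_T-G)\ge\frac1{1000\kappa}\ge\frac c{v\sqrt k+\sigma}.\qquad\square$$

### B.2 Proof of Lemma B.1

**Step 1: a sign.** Call $(Q,W)$ *admissible* if $Q$ is compact and skew, $W$ is bounded and skew, and $I+QW$ is invertible. Among such pairs of skew operators, invertibility is an open condition in norm.

Suppose first that $Q$ has range in a finite-dimensional space $Z$. Let $W_Z$ be the compression of $W$ to $Z$. Then
$$\det(I+tQW)=\det\begin{pmatrix}Q|_Z&I\\-I&tW_Z\end{pmatrix}.$$
The matrix on the right is skew, so its determinant is the square of its Pfaffian. Thus $\det(I+tQW)=p(t)^2$ for a unique real polynomial with $p(0)=1$. Uniqueness makes $p$ independent of $Z$. Define $\operatorname{sg}(Q,W)=\operatorname{sign}p(1)$.

Along a segment of admissible pairs of this kind we may use one space $Z$. There $p(1)$ is continuous and nonzero, so the sign is constant. Finite-rank skew operators are dense in the compact skew operators. Hence $\operatorname{sg}$ extends to a locally constant function on all admissible pairs.

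If $M$ is invertible and skew on $Z$, and $\Pi_Z$ is the projection onto $Z$, uniqueness of $p$ gives
$$\operatorname{sg}(M^{-1}\Pi_Z,W)=\operatorname{sign}\frac{\operatorname{Pf}(M+W_Z)}{\operatorname{Pf}(M)}.\tag{9}$$

Let $n$ be the degree-one map attached to the ball. Sample it at one point of each cell to obtain cellwise constant fields $n_X,n_Y$. Put
$$W=\kappa(J[n,n]-J_0),\qquad W'=\kappa(J[n_X,n_Y]-J_0).$$
Both are multiplication operators supported in the ball, of norm at most $2\kappa$. Moreover
$$\|W-W'\|\le\kappa C_0\delta/\ell<\kappa/20.\tag{10}$$

**Step 2: $\operatorname{sg}(A',W')=+1$.** Let $\phi_X,\phi_Y$ be the samples of a real Lipschitz function $\phi$. After complexification, each matrix coefficient of
$$t\mapsto e^{it\phi_Y}Te^{-it\phi_X}$$
between unit vectors is a trigonometric sum bounded by $\|T\|$. Its frequencies have modulus at most $\delta\operatorname{Lip}(\phi)$. Bernstein's inequality for the derivative at $t=0$ gives
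$$\|\phi_YT-T\phi_X\|\le\delta\operatorname{Lip}(\phi)\|T\|.$$
Apply this to the three components of $n$, and use the defect to commute $T$ past $R_{\mathbf i},R_{\mathbf j},R_{\mathbf k}$:
$$\|TR_{n_X}-R_{n_Y}T\|\le3C_0\delta\|T\|/\ell+3\sigma\le\tfrac34\kappa .$$

By (8), $t\mathbf T+\kappa J$ is invertible on $X\oplus Y$ for $0\le t\le1$, both for $J=J[n_X,n_Y]$ and for $J=J_0$. Its Pfaffian therefore has the sign of $\operatorname{Pf}(J|_{X\oplus Y})$. Pairs of cellwise constant fields form a product of spheres, which is connected. So this sign is the same for both choices of $J$, and (9) gives the claim.

**Step 3: $\operatorname{sg}(A,W)$ is the parity of a kernel.** Write $R=R_n$. The commutator
$$(\mathcal DR-R\mathcal D)\psi=\sum_a\nu e_a\,\psi\,\partial_an$$
has norm at most $2C_0/\ell\le\kappa/2$. Define
$$K=-\tfrac12R(\mathcal DR-R\mathcal D),\qquad \mathcal D_1=\mathcal D_0+K=\tfrac12(\mathcal D_0+R^*\mathcal D_0R).$$
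Then $K$ is bounded and symmetric. The operator $\mathcal D_1$ commutes with $R$ and, by (4), anticommutes with $\nu$. Choose $\mu_0>0$ so that neither $\mathcal D_0$ nor $\mathcal D_1$ has an eigenvalue with modulus in $(0,\mu_0]$.

For $0\le t\le1$, consider
$$M_0=\operatorname{sk}\big(\mathcal D+t(H-\mu_0)\big)+\kappa J_0,$$
$$M_1=\operatorname{sk}\big(\mathcal D+t(H-\mu_0+K)\big)+\kappa J[n,n].$$
The relevant commutators are $0$ and $(1-t)(\mathcal DR-R\mathcal D)$, so both operators are invertible by (8). At $t=1$ both commutators vanish. By (7), we can then decrease $\kappa$ to zero while keeping both operators invertible.

Throughout, $(M_0^{-1},M_1-M_0)$ is a norm-continuous path of admissible pairs starting at $(A,W)$. Thus
$$\operatorname{sg}(A,W)=\operatorname{sg}\big(\operatorname{sk}(\mathcal D_0-\mu_0)^{-1},\operatorname{sk}(K)\big).$$

Let $Z^m$ be the spectral subspace of $\mathcal D_0$ for $[-m,m]$, with projection $\pi_m$. Let $C_m$ be the compression of $\mathcal D_1$ to $Z^m$. The Pfaffian of $\operatorname{sk}(C)$ is $\det C$ up to a sign that depends only on the dimension. For large $m$, (9) therefore gives
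$$\operatorname{sg}(A,W)=\operatorname{sign}\frac{\det(C_m-\mu_0)}{\det(\mathcal D_0|_{Z^m}-\mu_0)}.$$
Eigenspaces of $\mathcal D_0$ are quaternionic. So the denominator is positive and $4$ divides $\dim Z^m$.

Let $d=\dim_{\mathbb R}\ker\mathcal D_1$. Since $\pi_mK\pi_m\to K$ strongly and the resolvent of $\mathcal D_1$ is compact, $\mathcal D_0+\pi_mK\pi_m\to\mathcal D_1$ in the norm resolvent sense. For large $m$, then, $C_m$ has exactly $d$ eigenvalues in $(-\mu_0,\mu_0)$ and none at the endpoints.

The spectrum of $C_m$ is symmetric about zero, because $\nu$ preserves $Z^m$ and anticommutes with $C_m$. Hence $C_m$ has $(\dim Z^m+d)/2$ eigenvalues below $\mu_0$, and
$$\operatorname{sg}(A,W)=(-1)^{d/2}.$$

**Step 4: $d/2$ is odd.** Give the bundle $S\times\mathbb H$ the complex structure $R$. It splits into the complex line bundles
$$\mathcal L^\pm=\{\psi:\nu\psi=\pm\psi n\}.$$
The operator $\mathcal D_1$ is complex-linear, self-adjoint, and interchanges their sections. Thus $d/2$ is congruent modulo $2$ to the complex index of $\mathcal D_1:\mathcal L^+\to\mathcal L^-$.

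For $\psi\in\mathcal L^+$ and tangent $\xi$, we have $(\nu\xi\psi)n=\nu\xi\nu\psi=\xi\psi$. This equals the symbol evaluated at the rotated vector $-\nu\times\xi$. So, for one of the two orientations of $S$, the symbol identifies $\mathcal L^-$ with $\Lambda^{0,1}\otimes\mathcal L^+$, and $\mathcal D_1$ with a Cauchy–Riemann operator. If $S$ has genus $\gamma$, then $\deg\mathcal L^-=\deg\mathcal L^++2-2\gamma$. By Riemann–Roch the index is
$$\deg\mathcal L^++1-\gamma=\tfrac12(\deg\mathcal L^++\deg\mathcal L^-).$$

The same rank-two bundle also splits as $\operatorname{span}_{\mathbb R}(1,n)\oplus n^*T\mathbb S^2$. The first summand is trivial and the second has degree $\pm2\deg n=\pm2$. The index is therefore $\pm1$, and $\operatorname{sg}(A,W)=-1$.

**Step 5: comparison.** Suppose that $\|\chi(A'-A)\chi\|\le1/(20\kappa)$. Let $(A_t,W_t)$ be the segment from $(A,W)$ to $(A',W')$. Since $W_t=\chi W_t\chi$, the operator $I+A_tW_t$ is invertible if and only if $I+\chi A_tW_t$ is.

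The resolvent identity gives
$$(I+\chi AW)^{-1}=I-\chi\,(\mathbf D+\kappa J[n,n])^{-1}W,$$
which has norm at most $5$ by (8). On the other hand, by (10),
$$\|\chi A_tW_t-\chi AW\|\le2\kappa\,\|\chi(A'-A)\chi\|+\frac2\kappa\|W'-W\|<\frac15 .$$
The whole segment is therefore admissible. Its endpoints have opposite signs by Steps 2–4, which is a contradiction. $\square$

### B.3 Proof of (b)

Decreasing $E$ slightly leaves $\mathcal N(E)$ unchanged, so we may assume that $E^2$ is not an eigenvalue of $\mathcal D^2$. Write $G_m=G_{T_m}$.

Conjugation by $\operatorname{diag}(I,-I)$ takes $G_m$ to $G_m^*$ and $G$ to $G^*$. Hence
$$G_m^*G_m=(I+\mathbf T_m^*\mathbf T_m)^{-1}\Pi\ \longrightarrow\ G^*G$$
strongly. The spectral projections $q_m$ of $G_m^*G_m$ above $(1+E^2)^{-1}$ then converge strongly to the corresponding projection $q$ of $G^*G$. Their ranks are $\mathcal N_{T_m}(E)$ and $\mathcal N(E)$.

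Let $q_m'\le q_m$ be the projection onto $q_m(\operatorname{ran}q)$. Since $q$ has finite rank, $\|q_m'-q\|\to0$. In particular, $q_m-q_m'$ eventually has rank $d_m=\mathcal N_{T_m}(E)-\mathcal N(E)\ge0$. Now write
$$G_m-G=(G_m-G)q+G_mq_m(I-q)+G_m(I-q_m)(I-q)-G(I-q).$$
The first term tends to zero in norm. The second is within $o(1)$ of $G_m(q_m-q_m')$. Each of the last two has norm at most $1/E$. Therefore
$$s_{d_m+1}(G_m-G)\le2/E+o(1).$$

Take $k=\lceil c'E^2/v^2\rceil$ with $c'$ small. If $E\ge C(v+\sigma)$ with $C$ large, part (a) gives $s_k(G_m-G)\ge3/E$ for all large $m$. Hence $d_m\ge k$ eventually. $\square$

## Appendix C. Theorem 4.2

Let $\Pi_0$ be the projection onto $X_0$ and put $\Lambda=(I+\Delta)^{1/2}$. Both parts use the following lemma, proved in C.3. Operators on $X_0$ and $L^2$ act on each channel separately.

**Lemma C.1.** *Let $\Omega$ be either $R_{\mathbf i}$ on $X_0$ or the rotation of the two channels on $X_0^2$. For $0<\eta\le h$, the operator $B=\bar D-\mu+\eta\Lambda^2\Omega$ is invertible, and*
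$$\|\Lambda^{-1}B\|\le C,\qquad\|B^{-1}\Lambda\|\le Ch/\eta,\qquad\|B^{-1}\Pi_0-P^{-1}\|\le Ch^2/\eta .$$

We also use the standard inverse inequality $\|\Lambda\|\le C/h$, which gives $\|B\|\le C/h$.

### C.1 Proof of (a)

*Lower bound.* Theorem 4.1(a) with $k=1$ and $\delta=Crh$ gives $\varepsilon(T)\ge c/(rhL+\sigma)$, since $rhL\ge1$. Also, $G_T$ has rank at most $CN$, so Weyl's law gives $\varepsilon(T)\ge cN^{-1/2}$.

*Upper bound in terms of $\sigma>0$.* Use (2) with $\eta=\min(h,c\sigma h^2)$. Then $\|T_\eta\|\le C/h\le L$ and $\operatorname{def}(T_\eta)\le2\eta\|\Lambda\|^2\le\sigma$. Lemma C.1 and (6) give
$$\varepsilon(T_\eta)\le C(h+1/\sigma).$$

*Upper bound in terms of $rhL$.* We first construct a polynomial $g$ of degree less than $r$ with
$$g(x)\asymp(1+rh\sqrt x)^{-1}\quad\text{on the spectrum of }\Delta.\tag{11}$$
Write $x=C_1h^{-2}\sin^2(\theta/2)$, where $C_1h^{-2}\ge\|\Delta\|$ and $|\theta|\le\pi$. Then $|\theta|\asymp h\sqrt x$. Extend $\varphi(\theta)=(1+r|\theta|)^{-1}$ periodically, and let $g$ be its Fejér mean of degree $r-1$. This is a polynomial in $\cos\theta$, hence in $x$.

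The Fejér kernel is a probability density. It has mass at least $c$ on $|s|\le1/r$, where $\varphi(\theta-s)\ge\varphi(\theta)/2$. This proves the lower bound in (11). On $|s|\le|\theta|/2$ we have $\varphi(\theta-s)\le2\varphi(\theta)$. The remaining mass is at most $C/(1+r|\theta|)$, and $\varphi\le1$. This proves the upper bound.

Since $rh\le1$, (11) implies
$$\|g(\Delta)\Lambda\|\le\frac C{rh},\qquad\|\Lambda^{-1}g(\Delta)^{-1}\|\le C .$$
Let $T=T_{t,g}$ be given by (3), so that $\eta=h$. The first of these bounds and Lemma C.1 give
$$\|T\|\le C_2\Big(\frac1h+\frac t{rh}\Big).$$
For $\psi\in L^2$ we have $\iota^{-1}\Pi_X\psi=(\Pi_0\psi,\Pi_0(\omega\psi))$. Therefore
$$(T-\mu)^{-1}\Pi_X\psi=\iota B^{-1}(\Pi_0\psi,0)+t^{-1}\iota B^{-1}\big(0,\,g(\Delta)^{-1}\Pi_0(\omega\psi)\big).$$
By Lemma C.1, the first term is within $Ch\|\psi\|$ of $P^{-1}\psi$. The second has norm at most
$$t^{-1}\|B^{-1}\Lambda\|\,\|\Lambda^{-1}g(\Delta)^{-1}\|\,\|\psi\|\le C\|\psi\|/t .$$
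So $\varepsilon(T)\le C(h+1/t)$ by (6). For $L\ge2C_2/h$, the choice $t=rhL/(2C_2)$ gives $\|T\|\le L$ and $\varepsilon(T)\le C(h+1/(rhL))$.

Taking the better of the two constructions proves (a). $\square$

### C.2 Proof of (b)

Use (3) with $g=1$. Its range is $O(h)$ and its norm is $O(t/h)$, so we can choose $t\asymp v$, with $1\le t\le v$, such that $1+\delta\|T\|\le v$.

Regard $\widetilde T=\iota^{-1}T\iota$ as acting on $X_0^2\subset(L^2)^2$, and put $\widetilde{\mathcal D}=\mathcal D\oplus(\mu+tP)$. Lemma C.1 gives
$$\|(\widetilde T-\mu)^{-1}\Pi_0-(\widetilde{\mathcal D}-\mu)^{-1}\|\le Ch .$$
As in (6), the resolvent of $\operatorname{sk}(\widetilde T)$ converges in norm to that of $\operatorname{sk}(\widetilde{\mathcal D})$. Since $\iota^{-1}\Pi_X\psi\to(\psi,0)$ for each $\psi\in L^2$, the generators $T$ are consistent.

Norm convergence also bounds $\limsup\mathcal N_T(E)$ by twice the number of eigenvalues of $\widetilde{\mathcal D}$ in $[-E,E]$. The summand $\mathcal D$ contributes $\mathcal N(E)$. The other summand contributes only through eigenvalues of $P$ of modulus at most $2E/t$. By Weyl's law there are at most $CE^2/t^2$ of these. $\square$

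### C.3 Proof of Lemma C.1

For a vertex signal $u$, let $\hat u$ be its piecewise linear interpolant, transported to $S$. We use three standard facts about regular meshes [5, 19].

1. $\|\hat u\|_{H^1}\asymp\|\Lambda u\|$ and $\|u-\hat u\|\le Ch\|\Lambda u\|$.
2. For each $\psi\in H^1$ there is a vertex signal $z$ with $\|\psi-\hat z\|+h\|\Lambda z\|\le Ch\|\psi\|_{H^1}$.
3. On each face, projection to $S$ changes tangent vectors, the normal and the area element by a relative amount $O(h)$.

On a face, $Du$ is the Dirac operator of that flat face applied to the interpolant. So $\|\bar Du\|\le\|Du\|\le C\|\Lambda u\|$. Together with $\eta\|\Lambda\|\le C$, this gives $\|B^*\Lambda^{-1}\|\le C$, which is the first claim.

By (1), $\langle\bar Du,w\rangle$ is the integral over $\mathcal M$ of $Du$ against the interpolant of $w$. Facts 1 and 3 and $\eta\le h$ then give
$$|\langle Bu,w\rangle-\langle P\hat u,\hat w\rangle|\le Ch\|\Lambda u\|\|\Lambda w\|.\tag{12}$$

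The operator $\Omega$ is orthogonal and skew, and it commutes with the self-adjoint operators $\bar D$ and $\Lambda$. Hence $\langle Bu,\Omega u\rangle=\eta\|\Lambda u\|^2$. So $B$ is invertible and
$$\|\Lambda B^{-1}\Lambda\|\le1/\eta.\tag{13}$$

Let $\|\phi\|=1$ and $\psi=P^{-1}\phi$, so that $\|\psi\|_{H^1}\le C$. Take $z$ from fact 2. For every vertex signal $w$,
$$\langle\phi-Bz,w\rangle=\langle\phi,w-\hat w\rangle+\langle\psi-\hat z,P\hat w\rangle+\big(\langle P\hat z,\hat w\rangle-\langle Bz,w\rangle\big).$$
By facts 1 and 2 and (12), each term has modulus at most $Ch\|\Lambda w\|$. Thus
$$\|\Lambda^{-1}(\Pi_0\phi-Bz)\|\le Ch.\tag{14}$$

By (13) and (14), $\|\Lambda(B^{-1}\Pi_0\phi-z)\|\le Ch/\eta$. Since $\|\Lambda z\|\le C$, it follows that $\|\Lambda B^{-1}\|\le Ch/\eta$. The same argument applies to $B^*$, which is obtained by replacing $\Omega$ with $-\Omega$. Taking adjoints gives the second claim.

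Finally, the second claim and (14) give $\|B^{-1}\Pi_0\phi-z\|\le Ch^2/\eta$. Since $\|z-\psi\|\le Ch$, the third claim follows. $\square$

## Appendix D. Proof of Corollary 4.3

The map $a\mapsto(\rho(a),\rho(-a))$ preserves norms and multiplies distances by a factor between $1/\sqrt2$ and $1$. In particular $\operatorname{Lip}(\Phi_T)=\|T\|$.

For $w\in X\oplus Y$ put $z=(I+\mathbf T)w$. Then $\|z\|^2=\|w\|^2+\|\mathbf Tw\|^2$ and $w=G_Tz$. The choice $\psi=Gz$ gives $\mathbf Tw-\mathbf D\psi=\psi-w$, and so
$$\operatorname{dis}(T)\le2\varepsilon(T).$$

Conversely, for every $\psi\in H^1\oplus H^1$,
$$\|G_Tz-Gz\|\le\|w-\psi\|+\|(I+\mathbf D)\psi-z\|\le2\|w-\psi\|+\sqrt2\,\|\Phi_T(w)-\Phi_S(\psi)\|.$$
Hence $\|(G_T-G)\Pi\|\le2\operatorname{dis}(T)$. The operator $G^*$ is bounded from $L^2\oplus L^2$ to $H^1\oplus H^1$, so the Poincaré inequality on faces and dual cells gives $\|G(I-\Pi)\|\le Ch$. Therefore
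$$\varepsilon(T)\le2\operatorname{dis}(T)+Ch .$$

If $\operatorname{dis}(T)\le e$, then $\varepsilon(T)\le Ce$. Theorem 4.1(a) gives $1+Crh\|T\|\ge c/e$. For $e$ small enough, this yields $\|T\|\ge c/(rhe)$.

If $re\le1$, apply Theorem 4.2(a) with $\sigma=0$ and $L=C'/(rhe)$. For $C'$ large it provides a generator with $\varepsilon(T)\le e/2$, and hence $\operatorname{dis}(T)\le e$. Since $h\asymp N^{-1/2}$, both statements follow. $\square$
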